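# The Path-TSP on Demidenko Matrices: Quadratic Time Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Path-TSP asks for a shortest Hamiltonian path between two prescribed cities $s<t$. For symmetric $n\times n$ Demidenko distance matrices, Çela, Deineko and Woeginger solved it by dynamic programming in $O(|t-s|n^5)$ time. We determine how far this bound can be lowered. The problem can be solved deterministically with $O(n^2)$ arithmetic operations for all $s$ and $t$. For every $(s,t)\ne(1,n)$, even a randomized algorithm has to read $\Omega(n^2)$ entries of the matrix. Pure dynamic programming cannot reach the optimal bound: a $(\min,+)$-circuit that is correct on all real Demidenko matrices needs $\Omega(n^3)$ additions, already for $s=1$ and $t=\lceil n/2\rceil$.

**Keywords:** *Path-TSP, Demidenko matrix, lower bound, dynamic programming, weighted matching.*

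## 1 Introduction

An instance of the Path-TSP consists of cities $1,\dots,n$, a symmetric distance matrix, and two cities $s<t$. The task is to find a shortest $(s,t)$-TSP-path, that is, a shortest Hamiltonian path from $s$ to $t$.

On Demidenko matrices the classical TSP takes $O(n^2)$ time, because some optimal tour is pyramidal [8]. Optimal paths are more complicated, since they may wind many times around both endpoints. Çela, Deineko and Woeginger [2, 3] distinguish three cases. In Case (a), $s=1$ and $t=n$, the path $\langle1,\dots,n\rangle$ is optimal. They solve Case (b), $s=1$ and $t<n$, in $O(n^5)$ time, and Case (c), $1<s<t<n$, in $O(|t-s|n^5)$ time. We know of no better published bounds, and of no published lower bounds for this problem.

**Our contribution.** We show that Cases (b) and (c) have complexity $\Theta(n^2)$ for every position of the endpoints (Theorems 1 and 3). As in [2], the matrix is given in Demidenko order and arithmetic has unit cost. We also show that recursions built from minima and sums, such as those of [3], need $\Omega(n^3)$ operations in the worst case (Theorem 2).

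The optimal algorithm therefore works differently. By [2], some optimal path visits $1,\dots,p-1$ before $p,\dots,n$ for a suitable $p$. For known $p$ we relax the problem to a non-bipartite matching problem, and solve this in quadratic time by divide and conquer. We then show that a constant number of values of $p$, computable in quadratic time, always suffices.

## 2 Definitions and Notations

**Definition 1** *A symmetric matrix $c$ is a* Demidenko matrix *if $c(i,j)+c(k,l)\le c(i,k)+c(j,l)$ whenever $i<j<k<l$. It is* anti-Robinson *if $c(j,k)\le c(i,l)$ whenever $i\le j<k\le l$.*

Every anti-Robinson matrix is a Demidenko matrix. We write $[a,b]=\{a,\dots,b\}$ and picture the cities from left to right. The edge $(k,k+1)$ is a *unit edge*, and its length $g_k$ is a *gap*. This gap is *inside* $[a,b]$ if $a\le k<b$. The *excess* $\mathrm{ex}(F)$ of a multigraph $F$ on $[a,b]$ is its length minus the sum of the gaps inside $[a,b]$.

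The next three notions are taken from [2]. A path is *$\nu$-pyramidal* if it first decreases and then increases, and *$\lambda$-pyramidal* if it does the opposite; either part may be empty. Arcs $(i,k)$ and $(j,l)$ form a *forbidden pair* if $i<j<k<l$ or $i>j>k>l$. A tour is *pyramidal* if it increases from its smallest to its largest city and then decreases.

**Definition 2** *A city $p\in[s+1,t]$ is a* split *of an $(s,t)$-TSP-path if the path visits $[1,p-1]$ first. The edge $(x,y)$ with $x<p\le y$ joins the* first part *of the path to its* second part*. A split of a shortest path is called* optimal.

## 3 Two lower bounds

**Theorem 1** *Let $(s,t)\neq(1,n)$. An algorithm that finds a shortest $(s,t)$-TSP-path with probability at least $2/3$ on every Demidenko matrix reads $\Omega(n^2)$ entries in the worst case.*

*Proof.* One of the sets $[1,s-1]$, $[s+1,t-1]$, $[t+1,n]$ has at least $(n-2)/3$ cities. By symmetry we may assume that $t<n$ and that it is the second or the third set.

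If it is the third, put $c(i,j)=j-i$ for $i<j$. Every Hamiltonian path that descends from $s$ to $1$, ascends to $n$ and descends to $t$ is shortest. So every edge within $[t+1,n-1]$ lies on a shortest path.

If it is the second, increase these entries by $2n^2$ when $i\le s<j$, and by $n^2$ when $s<i\le t<j$. A shortest path now visits $[1,s]$, $[t+1,n]$ and $[s+1,t]$ in this order. All $\nu$-pyramidal ways of visiting the last set and ending in $t$ are optimal. So every edge within $[s+2,t-1]$ lies on a shortest path.

In both cases we have found $N=\Omega(n^2)$ edges. Choose one at random and lower its length by $1$. The matrix stays anti-Robinson, and every shortest path now contains the chosen edge. Fix the random bits of an algorithm that reads at most $k$ entries. It can succeed only if, on the unmodified matrix, it reads or outputs this edge. Hence $(k+n)/N\ge2/3$. □

A *$(\min,+)$-circuit* has the matrix entries as inputs, and each gate computes the minimum or the sum of two earlier values. The next proof uses the decomposition method of Jerrum and Snir [9].

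**Theorem 2** *Let $s=1$ and $t=\lceil n/2\rceil$. A $(\min,+)$-circuit that computes the optimal length for all real Demidenko matrices has $\Omega(n^3)$ addition gates.*

*Proof.* By distributivity, the circuit computes the minimum length in a finite family $\mathcal F$ of multigraphs. Every matrix $c(i,j)=\pi_i+\pi_j$ is a Demidenko matrix, so each member of $\mathcal F$ has the degrees of an $(s,t)$-TSP-path. No member contains a unit edge twice: consider the matrix that is $-1$ on this edge and $0$ elsewhere.

Take multiples $i,j,k$ of $3$ with $0<i<t/2<j<t-2$ and $t<k<n-1$. Let
$$P=\langle 1,\dots,i,\;\;k+1,\dots,n,\;\;t-1,\dots,j+1,\;\;i+1,\dots,j,\;\;k,\dots,t\rangle .$$
We claim that $P\in\mathcal F$. Give value $-3$ to its unit edges, $0$ to $(i+1,j+1)$ and $(j,k)$, and $1$ to $(i,k+1)$ and $(t-1,n)$. Let $c(a,b)$ be the least value of an edge of $P$ whose interval contains $[a,b]$, or $3$ if there is none. This matrix is anti-Robinson.

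A path that is no longer than $P$ contains all unit edges of $P$. Its four other edges pair up $i,i+1,j,j+1,t-1,k,k+1,n$ at total cost at most $2$. Those at $i$, $k+1$ and $n$ cost at least $1$, so two of these three cities are paired. Since $c(i,n)=3$ and $(k+1,n)$ closes a cycle, $(i,k+1)$ is used. Cost and acyclicity then force $(i+1,j+1)$ and $(j,k)$. Thus $P$ is the unique optimum. After adding a small multiple of $|a-b|$ to each $c(a,b)$, this holds on an open set of Demidenko matrices. The claim follows.

In a derivation of $P$, take a lowest addition whose result contains at least two of the edges $(i,k+1)$, $(i+1,j+1)$, $(j,k)$. It divides $P$ into its two summands $F_1,F_2$ and the rest $F_3$. Each part contains exactly one of the three edges.

Suppose that the same gate is obtained for the path $P'$ of a triple $(i',j',k')$, with parts $F'_1,F'_2,F'_3$. Replacing any $F_r$ by $F'_r$ gives a member of $\mathcal F$. Hence $F_r$ and $F'_r$ have equal degrees, and a unit edge common to $P$ and $P'$ lies in parts with the same index.

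If $i\ne i'$, then $(i,i+1)$ lies in some $F'_r$. Comparing degrees at $i$ and $i+1$ puts both $(i,k+1)$ and $(i+1,j+1)$ into $F_r$, a contradiction. In the same way $j=j'$ and $k=k'$. So the $\Omega(n^3)$ triples have distinct gates. □

## 4 The structure of shortest paths

We first pass to an anti-Robinson matrix; see [4] for the close relation between the two classes. The Demidenko conditions allow us to choose, in $O(n^2)$ time, numbers $\pi_j$ with
$$\max_{i<j}\,\bigl(c(i,j)-c(i,j+1)\bigr)\le\pi_{j+1}-\pi_j\le\min_{l>j+1}\bigl(c(j,l)-c(j+1,l)\bigr).$$
For $i<j$ add $\pi_i+\pi_j+\varepsilon(j^2-i^2)$ to $c(i,j)$, where $\varepsilon$ is a symbolic infinitesimal. A shortest path for the new matrix is shortest for the old one. From now on, therefore, all gaps are distinct and
$$c(j,k)<c(i,l)\quad\text{whenever } [j,k]\subsetneq[i,l]. \tag{1}$$

We will often use *deletion*: skipping city $a$ or $b$ in a Hamiltonian path or tour on $[a,b]$ does not increase the excess. Indeed, if $b$ has neighbours $u<v$, then $c(u,v)\le c(u,b)$ and $c(v,b)\ge g_{b-1}$. The case of a single neighbour is immediate. In particular, Hamiltonian paths have nonnegative excess, and the increasing order is a shortest Hamiltonian path through any set of cities.

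Let $T(a,b)$ be the least excess of a pyramidal tour on $[a,b]$, with $T(a,a+1)=g_a$. By deletion, $T$ is monotone under inclusion, and $T(a,b)$ is at least every gap inside $[a,b]$. Distinguishing the larger neighbour $k+1$ of $a$ gives, for $b\ge a+2$,
$$T(a,b)=\min_{a<k<b}\{c(a,k+1)-g_k+T(k,b)\}. \tag{2}$$

For $a\le o$ put $\sigma(a,o)=T(a,o+1)-g_o$. This is the least excess of a $\nu$-pyramidal path on $[a,o+1]$ between $o$ and $o+1$. Symmetrically, put $\sigma(b,v)=T(v-1,b)-g_{v-1}$ for $v\le b$. Joining two such paths into a tour shows that
$$\sigma(a,o)+c(o,v)+\sigma(b,v)\ge T(a,b)\qquad(a\le o<v\le b). \tag{3}$$

**Definition 3** *A* bridge *of $[a,b]$ is a pair $(o,v)$ with $a\le o<t<v\le b$. Its cost is the left side of (3). It has* left pivot *$o$ if $o>a$, and* right pivot *$v$ if $v<b$.*

A bridge *shrinks* to the bridge $(\max(o,a'),\min(v,b'))$ of any subinterval $[a',b']$ with $a'<t<b'$. This neither raises the cost nor creates a pivot. By (2), the values $\sigma$ are distances in acyclic digraphs on the cities. So for fixed $a$, or fixed $b$, cheapest bridges of all intervals $[a,b]$ can be found in $O(n^2)$ total time, even if one city is excluded as a pivot.

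Below, a *path on $I$ from $y$* is a Hamiltonian path on the interval $I$ from $y$ to $t$. Every definition and lemma has a mirror image with left and right exchanged. It also applies with $s$ in place of $t$, when the first part of a path is read backwards.

**Definition 4** *A path $\langle B_1,\dots,B_r,t\rangle$ is a* spiral *if its* blocks *$B_i$ lie alternately left and right of $t$, each block consists of the outermost unvisited cities on its side, left blocks are $\nu$-pyramidal, and right blocks are $\lambda$-pyramidal.*

One end of a block is its city nearest to $t$, the *inner end*. The other is its *free end* $o_i$. They coincide only in a one-city block. A block is *reversed* if it has at least two cities and is entered at its inner end.

Let $e_i$ be the excess of $B_i$, let $\ell_i$ be the length of the edge leaving it, and let $\gamma_i$ be the gap separating it from the unvisited cities. The spiral has excess $\sum_i(e_i+\ell_i-\gamma_i)$. Moreover $e_i\ge\sigma(a,o_i)$, where $a$ is the outermost city of $B_i$. *Straightening* the first block means traversing it monotonically towards $t$. This lowers the excess by at least $e_1$.

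The *break* of a spiral on $[a,b]$ from $a<t$ is the largest $m$ such that the spiral begins with $a,a+1,\dots,m$.

The next lemma is essentially due to [2, 3]. We prove it in the form that we need.

**Lemma 4.1** *(i) A path without forbidden pairs that starts at its smallest or largest city is a spiral.*

*(ii) Every shortest $(s,t)$-TSP-path has a split, and for each split both parts are spirals.*

*Proof.* Disjoint increasing paths from $a$ to $b$ and from $a'$ to $b'$, where $a<a'<b<b'$, contain a forbidden pair: drawn with semicircles, they must cross. The same holds for decreasing paths.

Without forbidden pairs, a subpath from its minimum to its maximum is therefore increasing. Otherwise, apply the observation to the ascent to the first peak and to the first later arc that ends beyond this peak.

So the path in (i) consists of alternately increasing and decreasing runs with nested ranges. By the observation, no run has a city strictly within the range of a later run of the same direction. Hence the cities between two successive peak values lie consecutively around the larger peak, and likewise for valleys, with $t$ serving as the last value. These sets are the blocks.

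For (ii), reversing the subpath between the arcs of a forbidden pair strictly shortens a path, by (1). So a shortest path has no forbidden pair. If $s=1$ or $t=n$, then $2$ or $n$, respectively, is a split. Otherwise let $m$ be the largest city on the subpath from $1$ to the endpoint that avoids $n$. Let $w$ be the smallest city on the subpath from $n$ to the other endpoint. The pieces between $1$ and $m$ and between $w$ and $n$ are monotone in the same direction, so $m<w$. Thus $1$ precedes $n$, the path increases between them, and $w$ is a split. For any split, apply (i) to each part extended by the edge $(x,y)$. □

The following two lemmas change the starting city of a spiral at a controlled cost.

**Lemma 4.2** *Let $Q$ be a spiral on $[a',b]$ from $a'<t$, with break $m$. Let $a\le o<t$, where $o\ne m$ or $o=a$. Then some path on $[a,b]$ from $o$ or from $b$ has excess at most $\mathrm{ex}(Q)+\sigma(a,o)$.*

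*Proof.* If $a>m$, delete the first block, straighten the second, and delete the remaining cities left of $a$. This gives a path from $b$.

Otherwise lengthen or shorten the first block, so that $a'=a$. If $o=a$, take $Q$. If $a<o<m$, replace $a,\dots,o+1$ by a best $\nu$-pyramidal path from $o$ to $o+1$.

If $o>m$, then $Q$ begins with blocks $[a,m]$, $[m_2,b]$, $[m+1,m_3]$, followed by a city $z$. Build a new path as follows. Descend from $b$ to $m_2$ and go to $m$. Follow a best $\nu$-pyramidal path on $[a,m+1]$ to $m+1$. Ascend to $m_3$, go to $z$, and continue as in $Q$.

We have $c(m,m_2)\le\ell_1$. Of the edges entering and leaving the third block of $Q$, the one at the inner end costs at least $c(m_3,z)$. By (3), the other one and $e_3$ add up to at least $T(m+1,t)\ge g_o$. So the excess grows by at most $T(a,m+1)-g_o\le\sigma(a,o)$. □

**Lemma 4.3** *Let $t<y\le b$, and let $Q$ be a spiral on $[a',y-1]$ from $a'<t$, with break $m$. Suppose that $[a,b]$ has a bridge $(o,v)$ of cost $\Gamma$ with neither $m$ nor $y$ as a pivot. Then some path on $[a,b]$ from $y$ has excess at most $\mathrm{ex}(Q)+\Gamma-g_{y-1}$.*

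*Proof.* Lemma 4.2 gives a path $Q_1$ on $[a,y-1]$ of excess at most $\mathrm{ex}(Q)+\sigma(a,o)$. If it starts at $o$ and $v\ge y$, prepend a best $\lambda$-pyramidal path on $[y,b]$ from $y$ to $v$.

In the other cases it suffices to find a path on $[a,y-1]$ from $y-1$ of excess at most $\mathrm{ex}(Q)+\Gamma-T(y-1,b)$. We can then prepend a best $\lambda$-pyramidal path on $[y-1,b]$ from $y$ to $y-1$.

If $Q_1$ starts at $y-1$, it qualifies, because $c(o,v)+\sigma(b,v)\ge T(o,b)\ge T(y-1,b)$. If it starts at $o$ and $v<y$, delete its cities in $[v,y-1]$ and prepend $y-1,\dots,v$. The excess is at most $\mathrm{ex}(Q)+\Gamma-T(v-1,b)$, which suffices. □

## 5 The Path-TSP with a known split

**Definition 5** *A* configuration *on an interval $I\ni t$ from $y\ne t$ is a loopless multigraph in which $y$ and $t$ have degree one. Every other city has degree two, and at least one of its edges leaves it in the direction of $t$.*

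Every spiral is a configuration. A configuration may contain cycles, but these can be removed by subtour patching (cf. [8]).

**Lemma 5.1** *Consider a configuration on $I$ from $y$. Suppose that $y$ is an end of $I$, or add an edge $(x,y)$ with $x$ left of $I$. If there is a cycle, then there is a strictly shorter Hamiltonian path with the same ends that keeps all unit edges.*

*Proof.* The smallest city of a cycle is left of $t$, and its largest city is right of $t$. So the path component has an edge $(u,v)$ that enters the range of the cycle from outside, say from the left. The cycle has an edge $(i,j)$ with $u<i<v<j$. Replacing these edges by $(u,i)$ and $(v,j)$ absorbs the cycle and, by (1), lowers the length. Repeat this for the other cycles. □

Removing a forbidden pair also keeps all unit edges. Hence a shortest configuration from an end of $I$ is a spiral, even if one unit edge is prescribed.

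Define a graph $G(I)$ with a *restricted* node $i^\bullet$ and an *unrestricted* node $i^\circ$ for each city $i\ne t$, and with one unrestricted node for $t$. Nodes of different cities $i,j$ are joined at cost $c(i,j)$, unless the edge would leave a restricted node in the direction away from $t$. The perfect matchings of $G(I)-y^\bullet$ describe exactly the configurations from $y$.

We use Edmonds' algorithm in the following standard form [1, 6]. In a graph with $N$ nodes and node penalties $\pi(v)$, we minimize the cost of a matching plus the penalties of its exposed nodes. The algorithm maintains a matching, nested blossoms $B$, and dual values $d(v)\le\pi(v)$ and $z(B)\ge0$. These satisfy
$$d(u)+d(v)-\sum_{B\ni u,v}z(B)\le c(u,v),$$
with equality on matched edges and blossom edges. The matching is optimal if no exposed node has $d(v)<\pi(v)$. Otherwise one *search*, taking $O(N^2)$ time, reduces the number of such nodes.

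The penalties below let nodes be matched to the boundary of a subproblem. This device is known from geometric matching [7]. Here only a constant number of nodes use it.

**Lemma 5.2** *Let $G$ have an odd number of nodes and arise from $G(I)$ by deleting $O(1)$ nodes and adding $O(1)$ nodes with arbitrary edges. Let $W(v)$ be the least cost of a perfect matching of $G-v$. All values $W(v)$, and a matching attaining any one of them, can be computed in $O(n^2)$ time.*

*Proof.* The *level* of a city $i\neq t$ is the largest gap between $i$ and $t$. The cities of one level form an interval on one side of $t$. Number these intervals $C_1,\dots,C_r$ by increasing level. Choose $\theta_0<\dots<\theta_r$ so that the level of $C_j$ lies strictly between $\theta_{j-1}$ and $\theta_j$. Let $J_j$ be the interval $\{t\}\cup C_1\cup\dots\cup C_j$.

Subproblem $(i,j)$ consists of the nodes of the cities in $J_j\setminus J_i$, with penalties
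$$\pi(v)=\min\{\theta_j/2,\;c(v,J_i)-\theta_i/2\}.$$
Here $c(v,J_i)$ is the distance from the city of $v$ to the nearest city of $J_i$.

*Every optimal solution of a subproblem has at most 12 exposed nodes.* Call an exposed node *high* if it pays $\theta_j/2$, and *low* otherwise. We bound both kinds among the cities $X$ left of $t$. Let $a$ be the left end of $J_i$.

The matching edges within $X$ form paths on the cities. If there are three low nodes, two of them lie on different paths, at cities $u<v$. Joining them saves $c(u,a)+c(v,a)-\theta_i-c(u,v)$. This is positive, since $c(v,a)\ge g_{a-1}>\theta_i$. To restore feasibility, cut the joined path at its smallest city and sort both halves increasingly. Each half ends with an edge to the right of $t$, or a low node, or a high node. A low node amounts to an edge to $a$ plus a constant, and a high node to a constant. So sorting costs nothing. Hence there are at most two low nodes.

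Let $v$ be the largest city of $X$ with a high node, and let $U$ be the part of $X$ left of $v$. All exposed nodes in $U$ are high. No node in $U$ is matched beyond $v$, since the exposed node of $v$ could take over that edge more cheaply. Every matching edge meeting $U$ thus uses the node $k^\circ$ at its right end $k\le v$. Replace each such edge by $(k-1,k)$, at no extra cost. A unit edge still missing within $U$ would cost less than $\theta_j$ and save two high penalties. So none is missing, and $U$ has at most two exposed nodes. With those of $v$, there are at most four high nodes. The right side is symmetric, and the claim follows.

*A single level.* Let $C_j$ have level $\lambda$ and lie left of $t$, say. Match $k^\bullet$ with $(k+1)^\circ$ whenever $k,k+1\in C_j$, and put $d((k+1)^\circ)=g_k-\lambda/2$. Give all other nodes the value $\lambda/2$. These values are at most $\lambda/2\le\pi$, and an edge with right end $k+1$ costs at least $g_k$. So they are feasible, and two searches reach optimality.

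*Merging.* Take optimal primal and dual solutions of $(i,h)$ and $(h,j)$. The penalties in $(i,j)$ are at least the old ones. For $v$ in the first subproblem and $u$ in the second,
$$d(u)+d(v)\le c(u,J_h)-\theta_h/2+\theta_h/2\le c(u,v).$$
So the union is feasible, and at most 24 searches solve $(i,j)$.

Divide a subproblem with $N$ cities into a median level and two parts of at most $N/2$ cities each. Solve the parts recursively and merge twice. In this way $(0,r)$ is solved in $O(n^2)$ time.

*The graph $G$.* Raise all penalties to infinity. Insert the node of $t$ and the added nodes, with sufficiently small dual values. Simulate each deletion by a new pendant node, and give all missing edges a prohibitive cost. After $O(1)$ searches one node remains exposed.

A last search from this node shrinks the whole graph, which is now complete, into one blossom. For every $v$, this blossom contains a tight matching that misses only $v$ and has $(|B|-1)/2$ edges in each blossom $B$. By weak duality (cf. [5]),
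$$W(v)=\sum_{u\ne v}d(u)-\sum_Bz(B)(|B|-1)/2. \qquad\square$$

**Lemma 5.3** *Given $O(1)$ cities, one of which is an optimal split, a shortest $(s,t)$-TSP-path can be found in $O(n^2)$ time.*

*Proof.* For each given $p\in[s+1,t]$, Lemma 5.2 yields the least length of a configuration on $[p,n]$ from $y$, for all $y$. It does the same on $[1,p-1]$, towards $s$, for all starting cities $x$. A side with only one city is trivial. Minimize the sum of these two lengths and $c(x,y)$ over $p,x,y$.

By Lemma 4.1 the minimum is at most the optimal length. By Lemma 5.1, applied to each side, the minimizer has no cycle. □

This settles Case (b), where $2$ is an optimal split, and its mirror image $t=n$.

## 6 Finding an optimal split

It remains to treat Case (c), $1<s<t<n$. Let $M=g_q$ be the largest gap inside $[s,t]$. A spiral on $[p,n]$ is *proper* if $p>q$ or its first left block contains $q$. Fix a shortest path $\tau$ with a split $p$ and joining edge $(x,y)$.

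**Lemma 6.1** *Both parts of $\tau$ are proper. If $q+1$ is not a split of $\tau$, then $x<s$ and $y>t$.*

*Proof.* Suppose that the first left block of the second part is $[p,w]$ with $w<q$. Delete $w+1,\dots,q$ from the rest of $\tau$, and insert them in order into the edge that joins the inner end $w$ to the right of $t$. This edge becomes shorter, and the subtracted gap $g_w$ becomes $M$. So the excess drops, a contradiction. The first part is symmetric.

If $y<t$, the second part begins with an increasing block, so $y=p$. If $p\le q$, this block contains $q$, and $q+1$ is a split. If $p>q$, the subpath from $p$ back to $s$ is a spiral on $[1,p]$. By the same argument its first block contains $q+1$, and again $q+1$ is a split. The case $x>s$ is symmetric. □

### 6.1 Minimizing over all splits at once

For a function $\beta:[t+1,n]\to\mathbb R\cup\{\infty\}$, let $H_\beta(k)$ be the minimum of $\beta(y')+\mathrm{ex}(F)$ over all $y'>t$ and all configurations $F$ on $[k,n]$ from $y'$. Let $S_\beta(k)\ge H_\beta(k)$ be the same minimum over proper spirals.

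**Lemma 6.2** *Let $f$ be nondecreasing on an interval $P\subseteq[s+1,t]$. Then $f(k)-g_{k-1}+H_\beta(k)$ can be minimized over $k\in P$ in $O(n^2)$ time, even if one unit edge within $[t,n-1]$ is prescribed.*

*Proof.* Let $a=\min P-1$. In $G([a,n])$ delete $a^\circ$, and add a node joined to $i^\bullet$ at cost $\beta(i)$ for each $i>t$. A prescribed edge is handled by deleting its two nodes and adding its length. Compute $W$ and subtract the gaps inside $[a,n]$.

A configuration on $[k,n]$, together with the path $a,\dots,k-1$, gives a matching that misses $(k-1)^\bullet$. So $W((k-1)^\bullet)\le H_\beta(k)-g_{k-1}$.

Now let $k$ minimize $f(k)+W((k-1)^\bullet)$. Suppose that its matching has an edge $(i,j)$ with $i<k-1<j$. We may assume that this edge uses $i^\bullet$. Moving it to $(k-1)^\bullet$ shows that $i+1$ is strictly better than $k$, a contradiction.

So the edges at restricted nodes lead from every city of $[a,k-2]$ to $k-1$. Thus $[a,k-1]$ is a component of nonnegative excess, and the rest is a configuration on $[k,n]$. Equality therefore holds above for this $k$. □

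An *objective* for the second part is either a pair $(H,S)=(H_\beta,S_\beta)$, or a given nonincreasing function $H=S$. Objectives $(H',S')$ for the first part are the mirror images. They refer to the interval $[1,k-1]$.

**Lemma 6.3** *Let $s+2\le t-1$. For any two objectives one can find, in $O(n^2)$ time, a city $p^*\in[s+2,t-1]$ such that*
$$H'(p^*)-g_{p^*-1}+H(p^*)\le S'(k)-g_{k-1}+S(k)\quad\text{for all }k\in[s+2,t-1].$$

*Proof.* The value $k=q+1$ is evaluated by Lemma 6.2, and the ranges $k\le q$ and $k\ge q+2$ are symmetric. For $k\le q$ it suffices to compute a nonincreasing function $h$ with $H\le h\le S$. We can then minimize $H'(k)-g_{k-1}+h(k)$, either directly or by the mirror image of Lemma 6.2.

Only the case $H=H_\beta$ needs work. Compute $W$ as in the previous proof, with $a=q$, and put
$$h(k)=\min\{\sigma(k,o)+c(o,v)+W(v)\}.$$
Here $o=k$ or $k<o<q$, and $v$ ranges over the neighbours of $q^\circ$ in $G([q,n])$. By (2), all values take $O(n^2)$ time. Replacing $o$ by $\max(o,k+1)$ shows that $h(k+1)\le h(k)$.

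Each term describes a configuration. It consists of a $\nu$-pyramidal path on $[k,q]$ between $o$ and $q$, the edge from $o$ to $v$, and a matching. Every proper spiral that starts right of $t$ has this form. Hence $H\le h\le S$. □

### 6.2 A constant number of candidates

We build lists of $O(1)$ candidates for an optimal split, for $x$, and for $y$. One correct candidate is enough, as we now explain.

List $s+1$, $q+1$ and $t$ as splits. By Lemma 6.1 we may then assume that $s+1<p<t$, $p\ne q+1$, $x<s$ and $y>t$.

A correct candidate for $y$ yields an optimal split by Lemmas 6.3 and 5.1. To see this, allow only $y$ as the start of the second part, and charge $c(x',y)$ for each start $x'<s$ of the first part. A candidate for $x$ is used symmetrically.

List $1,s-1$ for $x$ and $t+1,n$ for $y$. We may then assume that $1<x<s-1$ and $t+1<y<n$. The second part of $\tau$ begins with a right block $B_1$ and a left block $B_2=[p,w]$. It has

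- *type 1* if $B_1$ is not reversed,
- *type 2* if $B_1$ is reversed and $B_2$ is not,
- *type 3* if both are reversed.

In types 2 and 3 we have $B_1=[y,n]$, and there is a block $B_3=[m_3,y-1]$. The types of the first part are defined symmetrically. The algorithm does not know the types, so it lists the candidates for all of them.

**Lemma 6.4** *In $O(n^2)$ time one can list $O(1)$ candidates, one of which is correct if neither part has type 3.*

*Proof.* For each part we choose an objective and a number $D$ such that the part has excess at least $D+S(p)$. We describe this for the second part.

*Type 1.* Let $\beta(n)=0$ and $\beta=\infty$ elsewhere, and let $D=\sigma(n,y)$. Straightening $B_1$ proves the bound. Once $p^*$ is known, compute a shortest configuration on $[p^*,n]$ from $n$. It is a spiral, and we list its break for $y$. If this candidate is wrong, the mirror image of Lemma 4.2 gives a path on $[p^*,n]$, from $y$ or from $p^*$, of excess at most $D+H(p^*)$.

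*Type 2.* Delete $B_1$ and straighten $B_2$. This gives a spiral $Q$ on $[p,y-1]$ with break $w$. Let $D=\mathrm{ex}(Q)-g_{y-1}$. Let $H(k)=S(k)$ be the least cost of a bridge of $[k,n]$, either unrestricted or with $w$ excluded as a pivot. Both versions are nonincreasing, by shrinking. The bridge $(o_2,o_1)$ proves the bound for both.

Once $p^*$ is known, list the right pivot of its bridge, if any, for $y$. If $y$ is not the right pivot and $w$ is not the left pivot, Lemma 4.3 gives a path on $[p^*,n]$ from $y$ of excess at most $D+H(p^*)$.

Now compute $p^*$ by Lemma 6.3, with unrestricted bridges. If both sides give a path, the two paths can be joined at cost at most $c(x,y)$. The result is no longer than $\tau$, so $p^*$ is an optimal split.

Otherwise we have listed $x$ or $y$, or a pivot of a computed bridge is the unknown city $w$ of its side. For each side of type 2, exclude the pivot in question and repeat, keeping earlier exclusions. Each side needs at most one exclusion, so five runs suffice for each pair of types. □

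For type 3 we need one more inequality. Put $K_i=e_i+\ell_i+e_{i+1}$, where $e_{i+1}=0$ if $B_i$ is the last block. If $B_i$ is reversed, then by (3) $K_i$ is at least every gap between $t$ and the outermost city of $B_i$. In the second part of $\tau$,
$$\gamma_i>K_{i+1}\quad\text{whenever $B_i$ and $B_{i+1}$ are reversed.} \tag{4}$$
To prove this, go from the city before $B_i$ to the outermost city of $B_{i+1}$. Traverse $B_{i+1}$ monotonically, then $B_i$ backwards, then $B_{i+2}$ monotonically if it exists, and continue as before. The first edge becomes strictly shorter. So the length changes by less than $\gamma_i-K_{i+1}$, and (4) follows from the optimality of $\tau$.

**Lemma 6.5** *In $O(n^2)$ time one can list $O(1)$ candidates, one of which is correct if the second part has type 3.*

*Proof.* Let $k_0$ be the smallest index $k\ge t$ with $g_k>M$, or $\infty$ if there is none. If $k_0$ is finite, list $k_0+1$ for $y$. Two cases remain.

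**Case 1: $y-1>k_0$.** Block $B_3$ is not reversed, since otherwise $M\ge\gamma_2>K_3\ge g_{k_0}$. So $(o_2,o_3)$ is a bridge of $[p,y-1]$ of cost at most $K_2$. By (3) and (4),
$$M<K_2<g_{y-1}.$$
Let $Q'$ be the spiral on $[w+1,n]$ that descends from $n$ to $m_3$ and then follows $\tau$. Its break $m'$ is at most $m_3$. The subpath of $\tau$ from $w$ to $t$ has excess $K_2-g_w+\mathrm{ex}(Q')$.

*We first find a city of $B_2$.* By Lemma 6.2, minimize $\mathrm{ex}(Q)-g_u$ over $u\in[s,t-1]$ and spirals $Q$ on $[u+1,n]$ from $n$. Let $r$ be the break of the minimizer. If $t<r<n$, minimize again with the edge $(r-1,r)$ prescribed. List the breaks obtained for $y$, and assume that they are wrong.

One of the computed pairs $(u,Q)$ satisfies
$$\mathrm{ex}(Q)-g_u\le \mathrm{ex}(Q')-g_w, \tag{5}$$
and has a break different from $o_3$ unless $o_3=y-1$. Indeed, the first pair qualifies unless $r=o_3<y-1$. In that event $Q'$ contains $(r-1,r)$, so the second pair qualifies. We claim that $p\le u\le w$.

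Suppose that $u<p$. Delete $[u+1,p-1]$ from the first part. By the mirror image of Lemma 4.2, there is a new second part on $[u+1,n]$, from $y$ or from $u+1$, of excess at most $\mathrm{ex}(Q)+T(y-1,n)-g_{y-1}$. Since $e_1+\ell_1\ge T(y-1,n)$, inequality (5) shows that the length drops by at least $K_2-g_{p-1}>0$. This is impossible.

Suppose that $u>w$. Extend $B_2$ to $[p,u]$, which strictly shortens the edge entering it. By the same lemma, continue from $o_2$ with a path on $[u+1,y-1]$, from $o_3$ or from $u+1$, of excess at most $\mathrm{ex}(Q)+e_3$. By (5) the length drops again. The claim follows.

*We next find $y$.* Call $k\in[t+1,n-1]$ *cheap* if $[u,k]$ has a bridge of cost less than $g_k$. Call it *$m$-cheap* if such a bridge exists that does not have right pivot $m$. Shrinking $(o_2,o_3)$ shows that $y-1$ is $m'$-cheap.

Suppose that some $k<y-1$ is $m'$-cheap. Shrink its bridge to $[w,k]$, and apply the mirror image of Lemma 4.3 to $Q'$. This shows that a shortest path $Q''$ on $[w,k]$ from $w$ satisfies
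$$\mathrm{ex}(Q'')<\mathrm{ex}(Q')+g_k-g_w.$$
The path $Q''$ is a spiral, and its break is at least $w>o_2$. Apply Lemma 4.3 to $Q''$, with $(o_2,o_3)$ shrunk to $[p,k+1]$. We obtain a path on $[p,k+1]$ from $k+1$ of excess less than $K_2-g_w+\mathrm{ex}(Q')$. After $B_1$, descend from $y-1$ to $k+1$ and follow this path. Since $c(y-1,o_1)\le\ell_1$, this improves $\tau$, a contradiction.

So $y-1$ is the smallest $m'$-cheap index. Compute the smallest cheap index $k_1$ and a bridge witnessing it. If this bridge has a right pivot $v$, also compute the smallest $v$-cheap index $k_2$. If $v=m'$ then $y=k_2+1$, and otherwise $y=k_1+1$. List these values for each computed $u$.

**Case 2: $y-1<k_0$.** Subtract $M$ from all entries, so that $M=0$. By (4), $K_2<g_{y-1}<0$. Hence $p>q$, and so $p\ge q+2$.

Delete $[q+1,p-1]$ from the first part, and go from $x$ to $q+1,\dots,p-1$. From there we can continue with $y$ as in $\tau$. Alternatively we can continue with $p$, as in the proof of (4) for $i=1$. Neither path is shorter than $\tau$, and $c(x,q+1)<c(x,y)$. Therefore
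$$c(p-1,y)>0\qquad\text{and}\qquad g_{p-1}+g_{y-1}>K_2. \tag{6}$$

Call $[a,b]$, with $a<t<b$, *critical* if $g_{a-1},\dots,g_b$ are negative, $c(a-1,b+1)>0$, and $g_{a-1}+g_b$ exceeds every gap inside $[a,b]$. Each of $g_{a-1}$ and $g_b$ then exceeds all these gaps, so the critical intervals are nested. They can be enumerated in $O(n^2)$ time. Each of them satisfies
$$T(a-1,b+1)>0, \tag{7}$$
because every term in (2) equals $c(a-1,b+1)$ or is at least $g_{a-1}-g_k+g_b$ with $a\le k<b$.

The interval $I=[p,y-1]$ is critical by (6), because $K_2$ is at least every gap inside it. If $B_3$ is not reversed, this follows from (3). Otherwise the gaps left of $t$ are at most $K_2$, and those right of $t$ are at most $K_3<\gamma_2\le K_2$.

Write $J\Subset J'$ if $J\subset J'$ and the intervals have no common end. We claim that there are no critical intervals $J\Subset J'\Subset I$. Suppose otherwise, and let $J=[a,b]$.

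- If $B_3$ is not reversed, then $T(p,y-1)\le K_2<0$. This contradicts (7).
- If $B_3$ is reversed, then $g_w>K_3$, so $g_w$ exceeds the gap just right of $J'$. Thus $g_w$ is not inside $J'$. Hence $w+1\le a-1$, and $B_4$ exists.
  - If $B_4$ is not reversed, then $T(w+1,y-1)\le K_3<g_w<0$. This contradicts (7).
  - If $B_4$ is reversed, then $\gamma_3>K_4\ge g_{a-1}$. So $\gamma_3$ is not inside $J$, that is, $m_3\ge b+1$. Then $0<c(a-1,b+1)\le c(o_2,m_3)=\ell_2\le K_2<0$, a contradiction.

Let $J_0$ be the smallest critical interval, and let $J_1$ be the smallest one with $J_0\Subset J_1$, if it exists. By the claim, $I$ shares an end with $J_0$ or $J_1$. For each of these intervals $[a,b]$, list $a$ as a split and $b+1$ for $y$. □

Lemma 6.4, Lemma 6.5 and the mirror image of the latter cover all types. After converting the candidates for $x$ and $y$ into splits, we have $O(1)$ cities that include an optimal split. Lemma 5.3 now gives the main result.

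**Theorem 3** *For every symmetric $n\times n$ Demidenko matrix and all $s<t$, a shortest $(s,t)$-TSP-path can be found deterministically in $O(n^2)$ time, with arithmetic at unit cost. By Theorem 1 this is optimal whenever $(s,t)\ne(1,n)$.*

## 7 Conclusions and perspectives

The bounds $O(n^5)$ and $O(|t-s|n^5)$ of [2] can both be lowered to $O(n^2)$, and no further. This equals the running time of the classical algorithm for Demidenko tours. For tours that time is attained by a $(\min,+)$ recursion, whereas for paths Theorem 2 excludes this.

We have not determined the exact size of optimal $(\min,+)$-circuits, and we have not treated the Van der Veen matrices of [2]. Our algorithm also uses the Demidenko conditions throughout. It therefore does not search the exponential neighbourhoods proposed in [2] for arbitrary matrices, and the complexity of that task is a separate question.
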